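\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Exact}{\mathsf{Exact}}
\newcommand{\Loose}{\mathsf{Loose}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximate Range Counting and Clustering\\ on Acyclic Joins in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering algorithms often need to know how many points lie near some centers and far from the others. When the points are the results of a join, this number is NP-hard to approximate. The known relative-error methods that tolerate small errors in the distances need the dimension or the number of centers to be constant. We remove both restrictions. Given an acyclic join of $m$ tables, with $d$ attributes and at most $N$ tuples per table, and given $k$ centers in Euclidean space, our randomized algorithm builds one summary that counts and samples the join results in every range defined by distances to the centers. The counts have relative error $\zeta$, however small the range is, and only results whose distances are within a factor $1+\eps$ of the boundary may be misclassified. The running time is $N\cdot(2mk)^{\poly(1/\eps)}\cdot\poly(d,1/\zeta,\log(N\Delta))$, where $\Delta$ is the spread of the values. For fixed $\eps$, this yields a polynomial-time reduction from the join to one small weighted table. The table serves $k$-center, ordered $k$-median and every $\ell_p$ clustering objective, with any number of outliers, and it loses a factor $4+\eps$ in the cost and $1+\eps$ in the number of outliers. We also obtain polynomial-time approximation factors of $2+\eps$ for $k$-center and $12+\eps$ for the sum of radii on acyclic joins.
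\end{abstract}

\section{Introduction}

Clustering is one of the main tools for summarizing data and for separating typical records from anomalous ones. Its algorithms usually assume that the input is a single table. In a relational database, however, the points to be clustered appear only after several tables are joined, and $m$ tables with $N$ tuples each can produce $N^m$ points. Relational clustering asks for good centers without computing the join.

The main obstacle is that even simple questions about a \emph{given} set of centers are hard on a join. Moseley et al.~\cite{MPSW} showed that the sizes of the clusters are NP-hard to approximate. Esmailpour and Sintos~\cite{ES24} point out that the standard coreset construction fails on joins because the results closest to a center cannot be counted. They work around this by counting inside the cells of grids, which gives strong guarantees for $k$-median and $k$-means. Their grids have $\eps^{-d}$ cells, so the dimension $d$ must be constant. Yet tables are usually joined in order to collect many features.

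In this paper we solve the counting problem itself, in any dimension, allowing only a factor $1+\eps$ in the distances. Uniform sampling is not enough for this. The results that lie far from all centers may form an $N^{-\Omega(m)}$ fraction of the join, and they alone determine objectives such as $k$-center with outliers. We show that the joint distribution of the distances to $k$ centers, including its exponentially small parts, has a description of polynomial size that can be computed in time nearly linear in $N$.

\subsection{Notation and problem definition}

\paragraph{Conjunctive queries.}
The input is a join $R_1\Join\dots\Join R_m$ over $d$ attributes, where each relation has at most $N\ge2$ tuples. Until Section~\ref{sec:ext} the join is \emph{acyclic}: the relations are the nodes of a tree in which those containing any one attribute are connected. Some attributes are real-valued \emph{features}. We view a join result as the point formed by its features. Let $P\ne\emptyset$ be the multiset of these points, with one element for each join result, and let $n=|P|\le N^m$. We write $\phi(x,y)=\|x-y\|$ for the Euclidean distance and $\phi(x,Y)=\min_{y\in Y}\phi(x,y)$. The numbers $m$, $d$ and $k$ are all part of the input.

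Consider the nonzero differences between two values of the same feature, including the values of any input centers. Let $r_{\min}$ be the smallest of them and let $r_{\max}$ be $\sqrt d$ times the largest. Every nonzero distance lies in $[r_{\min},r_{\max}]$. The \emph{spread} is $\Delta=2r_{\max}/r_{\min}$. For integer data, $\log\Delta$ is at most the bit length plus $O(\log 2d)$. We use the real RAM with square roots and uniform random numbers.

\paragraph{Distance histograms.}
For centers $C=\{c_1,\dots,c_k\}$, the \emph{distance vector} of $x$ is $\Phi(x)=(\phi(x,c_1),\dots,\phi(x,c_k))$. Two such vectors $u,v$ are \emph{$\eps$-close} if $u_i\le(1+\eps)v_i$ and $v_i\le(1+\eps)u_i$ for every $i$.

\begin{definition}\label{def:hist}
An \emph{$(\eps,\zeta)$-histogram} of $P$ for $C$ is a list of bins. A bin $b$ has a representative $x_b\in P$, a weight $h_b>0$, and a procedure that draws from a distribution $\mu_b$ on $P$. We require:
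\begin{enumerate}[label=(H\arabic*),nosep]
\item if $\mu_b(x)>0$, then $\Phi(x)$ is $\eps$-close to $\Phi(x_b)$;
\item for every $x\in P$, $\ 1\le\sum_b h_b\,\mu_b(x)\le1+\zeta$.
\end{enumerate}
\end{definition}

Condition (H2) applies to each join result separately, so a histogram cannot overlook even one of them.

\paragraph{Clustering.}
For a weighted point set $X$ and centers $Y$, let $F_{X,Y}(\rho)$ be the total weight of the points $x\in X$ with $\phi(x,Y)>\rho$. Elements of $P$ have weight $1$. An \emph{objective} consists of a real $p\ge1$ and a nondecreasing concave function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. The cost with $z\ge0$ outliers is
\[
\cost_z(X,Y)=\Big(\int_0^\infty\psi\big(\max\{F_{X,Y}(\rho)-z,0\}\big)\,p\rho^{p-1}\,d\rho\Big)^{1/p}.
\]
For $\psi(u)=u$ this is the $\ell_p$ norm of the distances after the $z$ largest are discarded. Thus $p=1$ gives $k$-median and $p=2$ gives the square root of the $k$-means cost. For $p=1$, the choice $\psi(u)=\min\{u,t\}$ gives the sum of the $t$ largest remaining distances, general $\psi$ gives ordered $k$-median, and the indicator of $u>0$ gives $k$-center.

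\begin{definition}
\emph{Relational clustering with $z$ outliers} asks for at most $k$ centers $Y$ that minimize $\cost_z(P,Y)$. \emph{Relational sum of radii} asks for at most $k$ balls that cover $P$ and have minimum total radius.
\end{definition}

The number $z$ may be exponentially large. We always return centers from $P$, and we compare them with the best centers anywhere in the space.

\subsection{Related work}

Curtin et al.~\cite{Rk} gave a constant approximation for relational $k$-means using a grid of exponential size. Moseley et al.~\cite{MPSW} obtained a constant factor for $k$-means in time polynomial in all parameters. Chen et al.~\cite{Chen} construct coresets with additive error. For constant $m$ and $d$, relative approximations are known for $k$-center~\cite{AEHSY} and for $k$-median and $k$-means~\cite{ES24}, and outliers are studied in~\cite{SKS}. The fastest algorithms in that regime take $\tilde O(kN)$ time~\cite{ES26}. They use a relational BBD tree, which also supports approximate range counting, at a cost exponential in $d$. The sum of radii and the Hamming and Jaccard distances are among the open directions in~\cite{ES24}. Kumabe~\cite{Kumabe} solves $k$-center and sum of radii exactly on implicit set families, in time that is fixed-parameter tractable in $k$ and the Hamming radius.

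A ball is an additive inequality over the tables. Abo Khamis et al.~\cite{AIMPS} approximately count the join results that satisfy one such inequality, and show NP-hardness for two. Tolerance at the boundary of a range, as in Arya and Mount~\cite{AM}, avoids this hardness. With it, rounding and dynamic programming in the style of Dyer~\cite{Dyer} handle $k$ balls in time exponential in $k$. To our knowledge, no polynomial-time algorithm with relative error was known when $k$, $m$ and $d$ are unbounded.

We use several known ideas. The recursion on about $\sqrt k$ constraints comes from Clarkson's linear programming algorithm~\cite{Clarkson}. Lemma~\ref{lem:net} is the perceptron argument behind Zhang's covering bound~\cite{Zhang}. Sampling from a join using upper bounds and rejection appears in~\cite{Zhao}, and accepting only a canonical copy of each sample appears in~\cite{KLM}.

\subsection{Our results}

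Table~\ref{tab} summarizes the results. The main one, Theorem~\ref{thm:hist}, constructs an $(\eps,\zeta)$-histogram of an acyclic join, with probability at least $1-\delta$, in time
\[
N\cdot(2mk)^{\poly(1/\eps)}\cdot\poly\big(d,1/\zeta,\log(N\Delta/\delta)\big).
\]
One histogram answers approximate counting and sampling queries for all ranges defined by distances to $C$. These include the Voronoi cells of $C$ and all Boolean combinations of balls centered in $C$.

We then use histograms to find centers. Theorem~\ref{thm:cluster} replaces the join by a small weighted table together with a set of candidate centers. Neither depends on the objective or on the number of outliers.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem}&\textbf{Guarantee}&\textbf{Where}\\\hline
Range counting and sampling&$1+\zeta$ in the count, $1+\eps$ in the distances&Cor.~\ref{cor:range}\\\hline
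Any objective $(p,\psi)$, $z$ outliers&$(4+\eps)\gamma$, with $(1+\eps)z$ outliers&Thm.~\ref{thm:cluster}\\\hline
$k$-center, $z$ outliers&$12+\eps$, with $(1+\eps)z$ outliers&Thm.~\ref{thm:radii}\\\hline
$k$-center&$2+\eps$&Thm.~\ref{thm:radii}\\\hline
Sum of radii&$12+\eps$&Thm.~\ref{thm:radii}\\\hline
\end{tabular}
\caption{Results for acyclic joins. All algorithms are randomized. For fixed $\eps$ they take $N\cdot\poly(k,m,d,1/\zeta,\log(N\Delta))$ time. The second row also makes one call to a $\gamma$-approximation algorithm for explicit weighted points with prescribed candidate centers.}
\label{tab}
\end{table}

\paragraph{Remark 1.}
The degree of the polynomial is very large, so these results concern what is possible in polynomial time. For $k$-median and $k$-means in constant dimension, the algorithms of~\cite{ES24,ES26} are faster and more accurate.

\paragraph{Remark 2.}
The degree has to depend on $\eps$. The product of $d$ unary relations $\{0,1\}$ is the Boolean cube. On it, the best representative of a histogram is a $(1+\eps)^2$-approximation for the closest string problem~\cite{LMW}. By~\cite{Cygan}, a running time of $f(\eps)$ times a fixed polynomial would give randomized fixed-parameter algorithms for all of $\mathsf{W}[1]$.

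\section{Preliminaries}

\subsection{Solutions on subtrees}

We make the join tree binary by replacing each node with many children by a chain of copies of its relation. We also add a root whose relation consists of the empty tuple. The join is unchanged, and the tree has at most $2m$ nodes. Each feature is \emph{owned} by one node that contains it.

Let $U$ be a connected set of nodes. For a vector $c$, let $c_U$ be $c$ with all features not owned by $U$ set to zero. A \emph{solution} on $U$ chooses one tuple at every node of $U$, so that adjacent tuples agree on their shared attributes. Its \emph{top tuple} is the one at the highest node of $U$. In norms and inner products, a solution stands for the vector of its features owned by $U$, padded with zeros. Solutions on disjoint node sets are therefore orthogonal. If tuples have nonnegative weights $w$, the weight $w(x)$ of a solution is the product of the weights of its tuples. For a set $A$ of solutions, $w(A)=\sum_{x\in A}w(x)$.

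\begin{lemma}\label{lem:tree}
Consider a rooted binary tree with nonnegative node weights of total at most $W$, and let $\tau>0$. In polynomial time, the tree can be partitioned into at most $6W/\tau+1$ connected parts, each of which is a single node or has weight at most $\tau$. Contracting the parts gives a binary tree.
\end{lemma}
\begin{proof}
Proceed bottom-up. Mark a node if its weight, plus that of the unmarked descendants connected to it through unmarked nodes, exceeds $\tau$. This marks at most $W/\tau$ nodes, and every unmarked component has weight at most $\tau$. Also mark all lowest common ancestors of marked nodes, which at most doubles their number. The parts are the marked nodes and the unmarked components. All components but one hang from a marked node, which gives the count. A component has at most one child part, since otherwise it would contain the lowest common ancestor of two marked nodes.
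\end{proof}

\begin{lemma}\label{lem:net}
Fix $U$, a finite set $C$ of vectors, and $r,\eta>0$. Let $\net$ consist of the vectors of norm at most $3r$ that are sums of at most $2/\eta^2$ terms $\pm\eta r\,c_U/\|c_U\|$, where $c\in C$ and $c_U\ne0$. Then $|\net|\le(2|C|+1)^{2/\eta^2}$. For every $x$ with $\|x\|^2\le2r^2$, we can deterministically compute a \emph{sketch} $\hat x\in\net$ such that $|\ip{x-\hat x}{c_U}|\le\eta r\|c_U\|$ for all $c\in C$.
\end{lemma}
\begin{proof}
The size bound is immediate. Start from $\hat x=0$. While some $c$ violates the inequality, add $\pm\eta r\,c_U/\|c_U\|$ to $\hat x$, with the sign of $\ip{x-\hat x}{c_U}$. Each step lowers $\|x-\hat x\|^2$ by more than $\eta^2r^2$, so there are at most $2/\eta^2$ steps. At the end $\|x-\hat x\|\le\|x\|$, and hence $\|\hat x\|\le2\|x\|\le3r$.
\end{proof}

\subsection{Samplers}

Let $A\subseteq A^+$ be weighted sets of solutions. A \emph{sampler for $(A,A^+)$} with \emph{error} $\xi$ and \emph{overhead} $\Lambda$ has a number $B\ge0$, called its \emph{scale}. If $B=0$, we require $w(A)=0$. If $B>0$, it has two procedures, which use fresh randomness in every run.
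\begin{itemize}[nosep]
\item $\Exact$ fails or returns an element of $A$. It returns each $x\in A$ with probability between $e^{-\xi}w(x)/B$ and $e^{\xi}w(x)/B$.
\item $\Loose$ always returns an element of $A^+$. It returns each $y$ with probability at most $\Lambda w(y)/B$.
\end{itemize}
Summing the probabilities gives $e^{-\xi}w(A)\le B\le\Lambda w(A^+)$, so the scale is an approximate count. Neither procedure returns a solution of weight zero. The next lemma lowers the overhead, even if $\Exact$ almost never succeeds.

\begin{lemma}\label{lem:boost}
Take a sampler with $B>0$, error $\xi$ and overhead $\Lambda$, an integer $T\ge1$, and $\theta,\delta\in(0,1)$. Let $\Exact'$ run $\Exact$ until it succeeds, at most $T$ times. Let $\Loose'$ run $\Exact'$ and, if that fails, fall back to $\Loose$. With $O(T\theta^{-2}\log(2/\delta))$ runs of $\Exact'$ we can compute $B'>0$ such that, with probability at least $1-\delta$:
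\begin{enumerate}[label=(\roman*),nosep]
\item $\Exact'$ has error $\xi+\theta$ with respect to the scale $B'$;
\item $\Loose'$ falls back and returns $y$ with probability at most $e^{\theta}(\Lambda/T)\,w(y)/B'$.
\end{enumerate}
In particular, if $T\ge\Lambda$ and $\xi+\theta\le1/2$, the new sampler has overhead $4$.
\end{lemma}
\begin{proof}
Let $f$ be the failure probability of $\Exact$, and let $\kappa=\sum_{i=0}^{T-1}f^i$. Then $\Exact'$ returns each $x$ with exactly $\kappa$ times the probability that $\Exact$ does. Moreover, $\kappa$ is the expected number of calls to $\Exact$ in a run of $\Exact'$, and this number lies in $[1,T]$. By the Chernoff bound, its empirical mean $\tilde\kappa$ is within a factor $e^\theta$ of $\kappa$ with probability at least $1-\delta$. Set $B'=B/\tilde\kappa$. This gives (i). The fallback is used with probability $f^T\le\kappa/T$, which gives (ii). The last claim follows from $2e^{1/2}<4$.
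\end{proof}

\subsection{High level ideas}

The distances from $x$ to $C$ are determined by $\|x\|^2$ and the inner products $\ip{x}{c}$. By Lemma~\ref{lem:net}, these take only $k^{O(1/\eps^2)}$ essentially different values at a given scale. One could try to merge sketches along the join tree. But each merge adds an error, so even a balanced merge needs precision $\eps/\log m$, and the number of sketches is no longer polynomial.

Instead, we recurse on the number of centers. We cut the tree into a few pieces, each of which is a single node or has little influence on any inner product. In a piece we enforce the constraints of only $k^{3/4}$ centers. A solution of the piece may then violate other constraints, but only $\sqrt k$ of them. If we enforce these in all later pieces, every center is violated at most once, which is harmless. Since $\log k$ shrinks geometrically, deeper levels can afford higher precision, and the errors have a convergent sum.

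Counting raises two further difficulties. First, the constraints enforced in a piece depend on the random choices in earlier pieces, while its count must be fixed in advance. We use the \emph{smallest} scale over all constraint sets that can occur. It is large enough because every such set is a relaxation, and small enough because it bounds the probabilities for whichever set does occur. Second, every level multiplies the overheads of its pieces. Lemma~\ref{lem:boost} resets the overhead to $4$ before this loss can compound.

\section{From many centers to few centers}\label{sec:core}

A \emph{task} consists of a connected node set $U$, tuple weights $w$, a finite set $C$ of vectors, a radius $r>0$, a target $s\in[0,r^2]$ for the squared norm, a target vector $a$, and a tolerance $\alpha\ge0$. A solution $x$ on $U$ is \emph{$\beta$-good} if
\begin{equation}\label{eq:good}
\big|\|x\|^2-s\big|\le\beta r^2\qquad\text{and}\qquad|\ip{x-a}{c_U}|\le\beta r\|c_U\|\quad\text{for all }c\in C.
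\end{equation}
It is \emph{tight} if it is $\alpha$-good and $\|x\|\le r$. To \emph{solve the task with slack $E$} means to construct, for every tuple $t$ at the highest node of $U$, a sampler with overhead $4$ for the pair
\[
\big(\text{tight solutions with top tuple }t,\ \ (\alpha+E)\text{-good solutions with top tuple }t\big).
\]

Fix $\sigma,\xi\in(0,1/2]$. We solve tasks with $|C|\le k$ with slack $\sigma$ and error $\xi$. Let $K_j=k^{(3/4)^j}$, and let $J\ge0$ be the first index with $K_J\le(256/\sigma)^{16}$. For $0\le j\le J$ put
\[
\eta_j=\frac{\sigma}{64\,(1+\min\{j,J-j\})^2},\qquad E_j=16\sum_{i=j}^J\eta_i,\qquad\theta=\frac{\xi}{2m(J+1)}.
\]
Since $2\sum_{i\ge1}i^{-2}<4$, we have $E_0\le\sigma$. A task at \emph{level} $j$ has $|C|\le K_j$. We show by downward induction on $j$ that it can be solved with slack $E_j$ and error $(J-j)|U|\theta\le\xi$. In the correctness proofs we assume that all estimates made in Lemma~\ref{lem:boost} are accurate.

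\subsection{Few centers}\label{sec:few}

Let $j=J$ and $\eta=\eta_J=\sigma/64$. Discard every tuple $t$ with $\|t\|>r$, since no tight solution uses it. For the other tuples, the numbers $\|t\|^2/r^2$ and $\ip{t}{c_U}/(r\|c_U\|)$, for $c\in C$ with $c_U\neq0$, lie in $[-1,1]$. Round them down to multiples of $\eta/|U|$. Over any solution, the sum of each rounded quantity is within $\eta$ of the true sum. The vector of rounded sums takes $(2m/\sigma)^{O(K_J)}$ values.

Run the counting version of the Yannakakis algorithm~\cite{Yann} with this vector as part of the state. For every tuple and every vector, it computes the total weight of the solutions on the subtree below that tuple which have those rounded sums. Tracing the table downward draws a solution with probability proportional to its weight.

Let $A'_t$ be the set of remaining solutions with top tuple $t$ whose rounded sums satisfy~\eqref{eq:good} with $\beta=\alpha+\eta$. It contains all tight solutions with top tuple $t$, and its elements are $(\alpha+2\eta)$-good. Set $B=w(A'_t)$. $\Loose$ draws from $A'_t$, and $\Exact$ does the same but fails unless the result is tight. The error is $0$ and the overhead is $1$. The construction takes $Nd\log N\cdot(2m)^{\poly(1/\sigma)}$ time. With prefix sums, a run takes the same time without the factor $N$.

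\subsection{Many centers}

Let $j<J$. We write $K=K_j$, $\eta=\eta_j$, $\beta=\eta+E_{j+1}$ and $L=\lfloor6/\eta^2\rfloor+1$. Note that $\beta+2\eta\le E_j\le1$.

\paragraph{Algorithm.}
The algorithm has five steps.

\smallskip\noindent\emph{Step 1: guesses.}
Give each node $v\in U$ the weight $\sum_c\|c_{\{v\}}\|^2/\|c_U\|^2$, summed over $c\in C$ with $c_U\ne0$. The total is at most $K$. Apply Lemma~\ref{lem:tree} with $\tau=\eta^2$, and call the parts \emph{atoms}. There are at most $6K/\eta^2+1$ of them. An atom $U'$ with more than one node has $\|c_{U'}\|\le\eta\|c_U\|$ for all $c\in C$.

A \emph{guess} consists of a partition of $U$ into $\ell\le L$ connected \emph{pieces} $U_1,\dots,U_\ell$, each a union of atoms, and a pair $(s_i,a_i)$ for each piece. The pieces are numbered in the preorder of their highest nodes. The number $s_i\ge0$ is a multiple of $\eta^2r^2/L$, and it defines the radius $r_i=(s_i+\eta r^2/L)^{1/2}$. The vector $a_i$ belongs to the set $\net_i$ of Lemma~\ref{lem:net} for $(U_i,C,r_i,\eta)$. Sketches of solutions on $U_i$ are always taken in $\net_i$. We keep only the guesses that satisfy the following, for all $c\in C$.
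\begin{enumerate}[label=(G\arabic*),nosep]
\item $\sum_is_i\le r^2$.
\item If $|U_i|>1$, then $r_i\|c_{U_i}\|\le2\eta r\|c_U\|$.
\item $|\sum_is_i-s|\le(\alpha+\eta)r^2$ and $|\ip{\sum_ia_i-a}{c_U}|\le(\alpha+2\eta)r\|c_U\|$.
\end{enumerate}
Let $G$ be the number of guesses kept. By (G1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_ir_i^2\le(1+\eta)r^2\qquad\text{and}\qquad\sum_ir_i\|c_{U_i}\|\le(1+\eta)r\|c_U\|.
\end{equation}

Each tight solution $x$ has a \emph{canonical guess} $g(x)$. To compute it, give each atom the squared norm of $x$ on that atom, and apply Lemma~\ref{lem:tree} to the tree of atoms with $\tau=\eta^2r^2$. This gives at most $L$ pieces. Let $x_i$ be the part of $x$ on $U_i$. Round $\|x_i\|^2$ down to obtain $s_i$, and let $a_i=\hat x_i$.

\smallskip\noindent\emph{Step 2: small sets of centers.}
Steps 2 and 3 are carried out for every kept guess. For a piece $U_i$ and $b\in\net_i$, define the set of \emph{violated} centers
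\[
V_i(b)=\big\{c\in C:\ |\ip{b-a_i}{c_{U_i}}|>(\beta+\eta)\,r_i\|c_{U_i}\|\big\}.
\]
Call this set \emph{small} if it has at most $\sqrt K$ elements. Greedily choose $I_i\subseteq C$ that meets every $V_i(b)$ that is not small. Some center always lies in at least a $1/\sqrt K$ fraction of the sets not yet met, so $|I_i|\le1+\sqrt K\ln|\net_i|$. Let $\mathcal D_i$ be the family of all sets
\[
I_i\cup V_1\cup\dots\cup V_{i-1},
\]
where each $V_h$ is either empty or a small set $V_h(b)$.

\smallskip\noindent\emph{Step 3: recursion.}
For $i=\ell,\dots,1$ we compute a number $B_i(t)$ for every tuple $t$ at the highest node of $U_i$. If $i\ge2$, then for each tuple $t'$ at the parent of that node we let $W_i(t')$ be the sum of $B_i(t)$ over the tuples $t$ that agree with $t'$.

When we reach $U_i$, its child pieces have been processed. Define weights $w_i$ on $U_i$ by starting from $w$ and, for each child piece $U_h$, multiplying the weight of each tuple $t'$ at the parent node of $U_h$ by $W_h(t')$. For $C'\subseteq C$, let $\Theta_i(C')$ be the task on $U_i$ with weights $w_i$, vectors $C'$, radius $r_i$, targets $s_i$ and $a_i$, and tolerance $\eta$.
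\begin{itemize}[nosep]
\item If $|U_i|=1$, set $B_i(t)=w_i(t)$ when $t$ is tight for $\Theta_i(C)$, and $B_i(t)=0$ otherwise.
\item If $|U_i|>1$, solve $\Theta_i(C')$ at level $j+1$ for every $C'\in\mathcal D_i$. Let $B_i(t)$ be the \emph{minimum} of the scales obtained for $t$.
\end{itemize}
We write $B^g(t)$ for the value $B_1(t)$ of guess $g$, and we put $B(t)=\sum_gB^g(t)$.

\smallskip\noindent\emph{Step 4: the two procedures.}
Let $B(t)>0$. Both procedures choose a guess $g$ with probability $B^g(t)/B(t)$ and then fill its pieces in the order $U_1,\dots,U_\ell$. The top tuple of $U_1$ is $t_1=t$. For $i\ge2$, the tuple $t_i'$ at the parent node of $U_i$ has already been chosen. We draw $t_i$ among the tuples that agree with it, with probability $B_i(t_i)/W_i(t'_i)$. A piece with one node is now filled. On a larger piece, the procedures differ.
\begin{itemize}[nosep]
\item $\Exact$ calls $\Exact$ of a sampler that attains the minimum $B_i(t_i)$, and fails if that call fails. At the end, it returns the assembled solution $x$ if $x$ is tight and $g(x)=g$, and fails otherwise.
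\item $\Loose$ sets $C_i=I_i\cup V_1\cup\dots\cup V_{i-1}$ and calls $\Loose$ of the sampler of $\Theta_i(C_i)$ for $t_i$. From the result $y_i$ it computes $V_i=V_i(\hat y_i)$. For a piece with one node it sets $V_i=\emptyset$. At the end, it returns the assembled solution.
\end{itemize}
Every part that is drawn has positive weight under its $w_i$. Hence $W_i(t'_i)>0$ and $B_i(t_i)>0$ throughout, and every sampler that is called has a positive scale.

\smallskip\noindent\emph{Step 5: lowering the overhead.}
For every $t$ with $B(t)>0$, apply Lemma~\ref{lem:boost} with $T=4^LG$ and the value of $\theta$ fixed above. If $B(t)=0$, the scale is $0$.

\paragraph{Correctness.}
We first check that the recursive tasks belong to level $j+1$. We then analyze the two procedures of Step 4.

\begin{lemma}\label{lem:size}
We have $K\ge\eta^{-16}$, and every $C'\in\mathcal D_i$ has at most $K_{j+1}$ elements.
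\end{lemma}
\begin{proof}
Let $u=J-1-j\ge0$. Since $K_{J-1}>(256/\sigma)^{16}$ and $(4/3)^u\ge1+u/3$,
\[
K^{1/16}\ge(256/\sigma)^{1+u/3}\ge256\cdot6^u/\sigma\ge64(u+2)^2/\sigma\ge1/\eta.
\]
In particular $K\ge2^{112}$, so $9\ln(2K+1)\le K^{1/8}$. Also $\eta^{-2}\le K^{1/8}$. Therefore
\[
|C'|\le\sqrt K\,(L+\ln|\net_i|)\le9\eta^{-2}\sqrt K\ln(2K+1)\le K^{3/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:canon}
If $x$ is tight, then $g(x)$ is kept, and each $x_i$ is tight for $\Theta_i(C')$ for every $C'\subseteq C$.
\end{lemma}
\begin{proof}
We have $0\le\|x_i\|^2-s_i\le\eta^2r^2/L\le\eta r_i^2$, and so $\|x_i\|\le r_i$. With Lemma~\ref{lem:net}, this proves the second claim. Condition (G1) holds because $\sum_is_i\le\|x\|^2\le r^2$.

For (G2), a piece with more than one node is either a single atom or has $\|x_i\|\le\eta r$. In the first case $\|c_{U_i}\|\le\eta\|c_U\|$ and $r_i\le2r$. In the second case $r_i\le2\eta r$.

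Finally, $\sum_is_i$ is within $\eta^2r^2$ of $\|x\|^2$. By~\eqref{eq:cs}, $|\ip{x-\sum_ia_i}{c_U}|\le\eta(1+\eta)r\|c_U\|$. Since $x$ is $\alpha$-good, (G3) follows.
\end{proof}

Fix a guess and a solution $y$ with parts $y_i$, top tuples $t_i$ and parent tuples $t'_i$. By the definition of $w_i$, whenever the denominators are positive,
\begin{equation}\label{eq:tele}
\frac{B_1(t_1)}{B(t_1)}\cdot\prod_{i=1}^{\ell}\frac{w_i(y_i)}{B_i(t_i)}\cdot\prod_{i=2}^{\ell}\frac{B_i(t_i)}{W_i(t_i')}=\frac{w(y)}{B(t_1)}.
\end{equation}

\begin{lemma}\label{lem:exact}
If a tight solution with top tuple $t$ has positive weight, then $B(t)>0$. If $B(t)>0$, the procedure $\Exact$ of Step 4 has error $(J-j-1)|U|\theta$ with respect to the scale $B(t)$.
\end{lemma}
\begin{proof}
Solutions of weight zero are never returned. Let $x$ be tight with $w(x)>0$. It can be returned only through the guess $g(x)$, so consider that guess. We claim that $B_i(t_i)>0$ for $i=\ell,\dots,1$. If this holds for the child pieces of $U_i$, then $w_i(x_i)>0$. By Lemma~\ref{lem:canon}, $x_i$ is tight for every task $\Theta_i(C')$. So all the scales in the minimum are positive, and the claim follows. The case of a single node is immediate. In particular, $B(t)>0$.

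For the same reason, whichever sampler attains the minimum returns $x_i$ with probability $w_i(x_i)/B_i(t_i)$, up to a factor $\exp((J-j-1)|U_i|\theta)$. For a single node, this ratio is $1$. Multiplying over the pieces and applying~\eqref{eq:tele} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:loose}
The procedure $\Loose$ of Step 4 is well defined and returns an $(\alpha+E_j)$-good solution. It returns each $y$ with probability at most $4^LG\,w(y)/B(t)$.
\end{lemma}
\begin{proof}
We show by induction that the sets $V_i$ are small and pairwise disjoint. Suppose this holds before piece $i$, and let $|U_i|>1$. Then $C_i\in\mathcal D_i$, so the required sampler exists. Its output $y_i$ is $\beta$-good for $\Theta_i(C_i)$. In particular $\|y_i\|^2\le2r_i^2$, so $\hat y_i$ is defined. For $c\in C_i$,
\[
|\ip{\hat y_i-a_i}{c_{U_i}}|\le(\beta+\eta)\,r_i\|c_{U_i}\|.
\]
Thus $V_i\cap C_i=\emptyset$. It follows that $V_i$ is disjoint from the earlier sets. It also misses $I_i$, and so it is small.

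Now fix $c\in C$. If $c\notin V_i$, then $|\ip{y_i-a_i}{c_{U_i}}|\le(\beta+2\eta)r_i\|c_{U_i}\|$. This includes the pieces with one node, where all of $C$ was enforced. At most one piece has $c\in V_i$, and for that piece (G2) gives
\[
|\ip{y_i-a_i}{c_{U_i}}|\le(\sqrt2+3)\,r_i\|c_{U_i}\|\le10\eta r\|c_U\|.
\]
We sum over the pieces and use~\eqref{eq:cs}, (G3) and $\beta+2\eta\le1$:
\[
|\ip{y-a}{c_U}|\le\big((\beta+2\eta)(1+\eta)+10\eta+\alpha+2\eta\big)r\|c_U\|\le(\alpha+\beta+15\eta)\,r\|c_U\|.
\]
The norm constraint is enforced in every piece, so
\[
\big|\|y\|^2-s\big|\le\beta(1+\eta)r^2+(\alpha+\eta)r^2\le(\alpha+\beta+2\eta)r^2.
\]
Since $\beta+15\eta=E_j$, the solution $y$ is $(\alpha+E_j)$-good.

Finally, fix $y$ and a guess. Together they determine the sets $C_i$. The sampler of $\Theta_i(C_i)$ has overhead $4$ and scale at least $B_i(t_i)$, so it returns $y_i$ with probability at most $4w_i(y_i)/B_i(t_i)$. By~\eqref{eq:tele}, the probability of choosing this guess and returning $y$ is at most $4^Lw(y)/B(t)$. Summing over the $G$ guesses completes the proof.
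\end{proof}

By Lemmas~\ref{lem:exact} and~\ref{lem:loose}, Step 4 gives samplers with overhead $4^LG$. Step 5 lowers the overhead to $4$ and adds $\theta$ to the error, which stays at most $(J-j)|U|\theta\le1/2$. This completes the induction.

\paragraph{Running time.}
A partition into pieces is determined by their highest atoms, so there are at most $(6K/\eta^2+2)^L$ partitions. Each $s_i$ has at most $L/\eta^2+1$ values, and each $a_i$ has at most $(2K+1)^{2/\eta^2}$. Recall that $L=O(\eta^{-2})$ and $K\ge1/\eta$. Hence $G$, $|\mathcal D_i|$ and $T$ are all $K^{O(\eta^{-4})}$.

So there is a number $\Gamma_j=K_j^{O(\eta_j^{-4})}$ with two properties. A task at level $j$ creates at most $\Gamma_j$ tasks at level $j+1$, and a run of one of its final procedures makes at most $\Gamma_j$ runs at level $j+1$. Since $\eta_j\ge\sigma/(64(j+1)^2)$,
\[
\sum_{j<J}\log\Gamma_j=O\Big(\sigma^{-4}\log k\sum_{j\ge0}(j+1)^8(3/4)^j\Big)=O(\sigma^{-4}\log k).
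\]
Thus there are $k^{O(\sigma^{-4})}$ tasks in total. Each run, including the work at level $J$, takes $(2mk)^{\poly(1/\sigma)}d\log N$ time. The sums $W_i$ and their prefix sums are computed by grouping tuples on the shared attributes. Step 5 makes at most $N$ estimates per task, and we divide the failure probability $\delta$ equally among all estimates. We obtain the following.

\begin{theorem}\label{thm:core}
Let $\sigma,\xi\in(0,1/2]$. On an acyclic join, a task with $|C|\le k$ can be solved with slack $\sigma$ and error $\xi$, with probability at least $1-\delta$, in time $N\cdot(2mk)^{\poly(1/\sigma)}\cdot\poly(d,1/\xi,\log(N/\delta))$. Each run of a resulting procedure takes $(2mk)^{\poly(1/\sigma)}d\log N$ time.
\end{theorem}

\section{Efficient algorithms}

\subsection{Histograms and range counting}

Theorem~\ref{thm:core} controls additive errors in inner products. We turn them into relative errors in distances by placing the origin at the nearest center.

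\paragraph{Algorithm.}
Let $\eps\in(0,1/2]$, $\zeta\in(0,1]$, $\sigma=\eps/288$ and $\xi=\zeta/10$. The join results located exactly at a center are obtained by a selection on each table. They can be counted and sampled uniformly~\cite{Yann,Zhao}, and if there are any, they form one bin.

Every other $x\in P$ has a \emph{label} $(o,r,s,a)$. Here $o$ is its nearest center, with ties broken by index, and we translate the data and $C$ so that $o=0$. The radius $r$ is the smallest $2^ir_{\min}$, $i\ge0$, that is at least $\|x\|$. The number $s$ is $\|x\|^2$ rounded down to a multiple of $\sigma r^2$. The vector $a$ is the sketch of $x$ from Lemma~\ref{lem:net}, for the whole tree and $\eta=\sigma$. There are $M=(2k)^{O(1/\eps^2)}\log\Delta$ possible labels. For each of them we do the following.
\begin{enumerate}[nosep]
\item Solve the task on the whole tree with unit weights, the translated $C$, parameters $r,s,a$ and tolerance $\sigma$, using slack $\sigma$ and error $\xi$. The root has one tuple, so we get one sampler. If its scale is $0$, discard the label.
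\item Make $\Exact$ fail unless its output has this label. Every result with this label is tight, so we now have a sampler for these results.
\item Apply Lemma~\ref{lem:boost} with $T=\lceil4M/\xi\rceil$ and $\theta=\xi$. Let $\mu_b$ be the distribution of $\Loose'$, and let $h_b=e^{2\xi}B'$.
\item Draw $x_b$ from $\mu_b$. Keep the bin if $\phi(x_b,C)\ge r/4$.
\end{enumerate}

\paragraph{Correctness.}
The distribution $\mu_b$ is supported on the $2\sigma$-good solutions of its task.

\begin{lemma}\label{lem:rel}
If $x$ and $y$ are $2\sigma$-good for the same label and $\phi(x,C)\ge r/4$, then $\Phi(x)$ and $\Phi(y)$ are $\eps$-close.
\end{lemma}
\begin{proof}
Let $c\in C$ and $D=\|x-c\|$. Then $r\le4D$ and $\|c\|\le D+\sqrt2\,r\le7D$. By~\eqref{eq:good},
\[
\big|\|y-c\|^2-D^2\big|\le\big|\|y\|^2-\|x\|^2\big|+2|\ip{y-x}{c}|\le4\sigma r^2+8\sigma r\|c\|\le288\sigma D^2=\eps D^2.
\]
The claim follows because $(1-\eps)(1+\eps)^2\ge1$ for $\eps\le1/2$.
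\end{proof}

Taking $x=x_b$ proves (H1). Next, suppose that some $x\in P$ has a given label. Then the scale is positive and $\phi(x,C)=\|x\|>r/2$. By Lemma~\ref{lem:rel}, $\phi(x_b,C)\ge r/4$, so the bin is kept.

Now fix $x\in P$. By Lemma~\ref{lem:boost}(i), the procedure $\Exact'$ of its own bin contributes between $1$ and $e^{4\xi}$ to $\sum_bh_b\mu_b(x)$. If $x$ lies at a center, its own bin contributes exactly $1$. No other $\Exact'$ returns $x$. By Lemma~\ref{lem:boost}(ii), each of the at most $M$ fallbacks contributes at most $e^{3\xi}\xi/M$. The total lies between $1$ and $e^{5\xi}\le1+\zeta$, which proves (H2).

\paragraph{Running time.}
We make $M$ calls each to Theorem~\ref{thm:core} and Lemma~\ref{lem:boost}, with failure probability $\delta/(2M)$ per call. This gives our main result.

\begin{theorem}\label{thm:hist}
Given an acyclic join, $k$ centers in Euclidean space, $\eps\in(0,1/2]$ and $\zeta,\delta\in(0,1]$, there is an algorithm that computes, with probability at least $1-\delta$, an $(\eps,\zeta)$-histogram with $(2k)^{O(1/\eps^2)}\log\Delta$ bins. It runs in time
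\[
N\cdot(2mk)^{\poly(1/\eps)}\cdot\poly\big(d,1/\zeta,\log(N\Delta/\delta)\big).
\]
A draw from a bin takes the same time without the factor $N$.
\end{theorem}

A \emph{range} is any set $Z\subseteq\mathbb R^k_{\ge0}$ of distance vectors. Let $P^+_Z$ consist of the $x\in P$ for which some vector $\eps$-close to $\Phi(x)$ lies in $Z$. Let $P_Z^-$ consist of those for which all such vectors lie in $Z$.

\begin{corollary}\label{cor:range}
Fix an $(\eps,\zeta)$-histogram. For a range $Z$, let $\nu=\sum h_b\mu_b$ and $h=\sum h_b$, summed over the bins with $\Phi(x_b)\in Z$. Then $\nu\ge1$ on $P^-_Z$, $\nu\le1+\zeta$ everywhere, and $\nu=0$ outside $P_Z^+$. Consequently, for all ranges simultaneously,
\[
|P_Z^-|\le h\le(1+\zeta)|P^+_Z|.
\]
\end{corollary}
\begin{proof}
By (H1), every bin that can return an element of $P^-_Z$ is included, and the included bins return only elements of $P^+_Z$. Apply (H2) and sum over $x$.
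\end{proof}

Computing $h$ takes one membership test per bin. To sample from $\nu/h$, we choose an included bin in proportion to its weight and draw from it. For example, $Z=\{u:u_i=\min_ju_j\}$ describes the cluster of $c_i$. Its count includes every result that is closer to $c_i$ than to all other centers by a factor $(1+\eps)^2$. It includes only results for which $c_i$ is a $(1+\eps)^2$-approximate nearest center.

\subsection{Clustering with outliers}

We find candidate centers by repeatedly sampling a result that is far from the current candidates. On explicit data this is a known method for $k$-center with outliers~\cite{DYW}. Histograms let us run it on a join.

\paragraph{Algorithm.}
Let $\eps\in(0,1)$ and $\eps'=\eps/40$. Consider the radii $\rho'=(1+\eps')^ir_{\min}/5$, $i\ge0$, up to the first one that exceeds $r_{\max}$. For each of them, start a set $S_{\rho'}$ with one arbitrary join result and perform $(k+1)R$ rounds, where $R=O(\eps^{-2}dkm\log(N\Delta/\delta))$.

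In a round, build an $(\eps',1)$-histogram for $S_{\rho'}$. Let $\nu=\sum h_b\mu_b$, summed over the bins with $\phi(x_b,S_{\rho'})>2(1+\eps')\rho'$. If $\nu\ne0$, draw one result in proportion to $\nu$ and add it to $S_{\rho'}$.

Let $S$ be the union of all sets $S_{\rho'}$. Build an $(\eps',\eps')$-histogram for $S$, and let $X$ be its representatives with their weights.

\paragraph{Correctness.}
We choose the failure probabilities so that all histograms are correct with probability at least $1-\delta/2$.

\begin{lemma}\label{lem:cand}
With probability at least $1-\delta$, all histograms are correct and the following holds for every set $Y$ of at most $k$ centers and every $\rho\ge0$:
\[
\big|\{x\in P:\ \phi(x,Y)\le\rho,\ \ \phi(x,S)>2(1+\eps')^3\rho\}\big|\le\eps'F_{P,Y}(\rho).
\]
\end{lemma}
\begin{proof}
Fix $\rho'$ and $k$ subsets of $P$, each cut out by a ball of radius at most $\rho'$. Let $Q$ be their union. In a round with a correct histogram, $\nu\le2$ everywhere. Also $\nu(x)=0$ if $\phi(x,S_{\rho'})\le2\rho'$, and $\nu(x)\ge1$ if $\phi(x,S_{\rho'})>2(1+\eps')^2\rho'$. Hence at most one result is drawn from each of the $k$ subsets.

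Call a round \emph{light} if $\nu(Q)\le(\eps'/4)\nu(P)$. Split the rounds into $k+1$ blocks of length $R$. If the histograms are correct, some block draws nothing from $Q$. A round that is not light draws from $Q$ with probability more than $\eps'/4$. So the probability that the histograms are correct and no round is light is at most $(k+1)e^{-\eps'R/4}$. In a light round,
\[
\nu(Q)\le(\eps'/2)\,\nu(P\setminus Q)\le\eps'|P\setminus Q|.
\]
From then on, at most $\eps'|P\setminus Q|$ elements of $Q$ are farther than $2(1+\eps')^2\rho'$ from $S_{\rho'}$.

Balls have VC dimension at most $d+1$, so there are at most $(n+1)^{(d+1)k}$ choices of the subsets. By the choice of $R$ and a union bound, the conclusion holds for all of them and all $\rho'$, except with probability $\delta/2$.

Now take $Y$ and $\rho$. If $\rho>r_{\max}$, the set in the lemma is empty. Otherwise, use the balls of radius $\rho$ around $Y$ and the smallest $\rho'\ge\rho$. Then $|P\setminus Q|=F_{P,Y}(\rho)$. If $\rho'\le(1+\eps')\rho$, we are done. If not, then $\rho'=r_{\min}/5$, and any distance of at most $2(1+\eps')^2\rho'<r_{\min}$ is zero.
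\end{proof}

\begin{lemma}\label{lem:tail}
Let $\lambda>0$ and $\kappa\ge1$. If $F_{X',Y'}(\lambda\rho)\le\kappa F_{X,Y}(\rho)$ for all $\rho\ge0$, then $\cost_{\kappa z}(X',Y')\le\lambda\kappa\,\cost_z(X,Y)$ for every objective and every $z$.
\end{lemma}
\begin{proof}
We have $F_{X',Y'}(\lambda\rho)-\kappa z\le\kappa(F_{X,Y}(\rho)-z)$, and $\psi(\kappa u)\le\kappa\psi(u)$ by concavity. Substituting $\lambda\rho$ for $\rho$ in the integral gives the factor $(\lambda^p\kappa)^{1/p}\le\lambda\kappa$.
\end{proof}

Let $Y^*$ be any set of at most $k$ centers, and let $Y'$ consist of their nearest neighbors in $S$. If $y$ is the center of $Y^*$ nearest to $x$, then
\[
\phi(x,Y')\le\phi(x,y)+\phi(y,S)\le2\phi(x,Y^*)+\phi(x,S).
\]
By Lemma~\ref{lem:cand}, $F_{P,Y'}(4(1+\eps')^3\rho)\le(1+\eps')F_{P,Y^*}(\rho)$. By (H1) and (H2), every nonempty $Y\subseteq S$ satisfies
\[
F_{X,Y}((1+\eps')\rho)\le(1+\eps')F_{P,Y}(\rho)\qquad\text{and}\qquad F_{P,Y}((1+\eps')\rho)\le F_{X,Y}(\rho).
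\]
Put $z'=(1+\eps)z\ge(1+\eps')^2z$. Suppose that $Y$ minimizes $\cost_{z'}(X,\cdot)$ within a factor $\gamma$ among the subsets of $S$ of size at most $k$. By Lemma~\ref{lem:tail},
\[
\cost_{z'}(P,Y)\le(1+\eps')\cost_{z'}(X,Y)\le(1+\eps')\gamma\,\cost_{z'}(X,Y')\le4(1+\eps')^7\gamma\,\cost_z(P,Y^*),
\]
and $4(1+\eps')^7\le4+\eps$.

\paragraph{Running time.}
Both $|S|$ and the number of histograms are $O(kR\,\eps^{-1}\log\Delta)$. Theorem~\ref{thm:hist} now gives the following.

\begin{theorem}\label{thm:cluster}
Given an acyclic join, $k$, and $\eps,\delta\in(0,1)$, let $H=(kmd\log(N\Delta/\delta))^{\poly(1/\eps)}$. In time $NH$ we can compute candidates $S\subseteq P$ and a weighted set $X$ of join results, both of size at most $H$. With probability at least $1-\delta$, the following holds for all objectives $(p,\psi)$ and all $z\ge0$. If $Y$ is a $\gamma$-approximate minimizer of $\cost_{(1+\eps)z}(X,\cdot)$ among the subsets of $S$ of size at most $k$, then every set $Y^*$ of at most $k$ centers satisfies
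\[
\cost_{(1+\eps)z}(P,Y)\le(4+\eps)\,\gamma\,\cost_z(P,Y^*).
\]
\end{theorem}

\subsection{$k$-center and sum of radii}

In this subsection $\eps\le1/2$, and all histograms have $\zeta=1$.

\paragraph{$k$-center.}
With outliers, we use Theorem~\ref{thm:cluster} and the greedy algorithm of Charikar et al.~\cite{CKMN}. It achieves $\gamma=3$ for $k$-center with outliers, and its analysis applies to weighted points and prescribed candidates.

Without outliers, we follow Gonzalez~\cite{Gonzalez}. Start with one join result. Then, $k$ times, build a histogram for the points chosen so far and add the representative farthest from them. Let $D$ be the distance from the last point to the first $k$, and let $\rho$ be the covering radius of the first $k$. By (H1) and (H2), each new point is a farthest result up to a factor $1+\eps$. Hence $D\le\rho\le(1+\eps)D$, and the $k+1$ points are pairwise at least $\rho/(1+\eps)$ apart. Any cover by $k$ balls therefore has a ball of radius at least $\rho/(2+2\eps)$.

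\paragraph{Sum of radii.}
We use a packing argument in the spirit of Charikar and Panigrahy~\cite{CP}. Let $\OPT$ be the optimal total radius. The previous paragraph gives $D/3\le\OPT\le2kD$. We may assume $D>0$. Put $\lambda=\eps D/(3k)$, so that $k\lambda\le\eps\,\OPT$.

Start a set $S$ with one join result. For $c\in S$, let $r(c)$ be the largest $i\lambda$, with $i\ge0$ an integer, such that the ball of radius $i\lambda$ around $c$ contains more than $i$ points of $S$. Build a histogram for $S$. If some representative $x_b$ has $\phi(x_b,c)>r(c)$ for all $c\in S$, add it to $S$, update the radii, and repeat.

Consider an optimal ball of radius $\rho$. Once it contains $\lceil2\rho/\lambda\rceil+1$ points of $S$, each of them has $r(c)\ge2\rho$, and no further point of this ball is added. Hence
\[
\lambda|S|\le2\,\OPT+2k\lambda\le(2+2\eps)\OPT,
\]
and the process stops with $|S|=O(k^2/\eps)$. At that time, every result is within $(1+\eps)r(c)$ of some $c\in S$.

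Scan $S$ by decreasing $r(c)$, and keep $c$ if its ball of radius $r(c)$ is disjoint from those kept before. Every result is within $(3+\eps)r(c)$ of some kept $c$. By disjointness, the kept radii sum to at most $\lambda|S|$.

The kept points can be covered by $k$ balls centered at kept points with total radius at most $2\,\OPT$. Buchem et al.~\cite{BERW} give a polynomial-time $(3+\eps)$-approximation for the sum of radii in a finite metric space, and we run it on the kept points. Assign each kept point to one ball that covers it, and enlarge every ball by $3+\eps$ times the largest $r(c)$ assigned to it. The balls now cover $P$, and their total radius is at most $(3+\eps)(4+2\eps)\OPT$. Rescaling $\eps$ gives the next theorem.

\begin{theorem}\label{thm:radii}
On an acyclic join, each of the following can be computed with probability at least $1-\delta$ in time $N\cdot(kmd\log(N\Delta/\delta))^{O_\eps(1)}$:
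\begin{enumerate}[label=(\roman*),nosep]
\item a $(2+\eps)$-approximation for $k$-center;
\item $k$ balls that cover all but $(1+\eps)z$ results, with radius at most $12+\eps$ times the optimum for $z$ outliers;
\item a $(12+\eps)$-approximation for the sum of radii.
\end{enumerate}
\end{theorem}

\subsection{Other distances and cyclic queries}\label{sec:ext}

For categorical features, the Hamming distance $d_H$ is half the squared Euclidean distance between one-hot encodings. When we build a histogram for $C$, all values of a feature that do not occur in $C$ can share one coordinate, so the encoding has at most $d(k+1)$ coordinates. For binary features, the Jaccard distance is $2d_H(x,c)/(|x|+|c|+d_H(x,c))$. If we add the zero vector to $C$, a Hamming histogram preserves both the numerator and the denominator. After rescaling $\eps$, Theorem~\ref{thm:hist} therefore holds for both distances.

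Besides histograms, Theorems~\ref{thm:cluster} and~\ref{thm:radii} use only the triangle inequality, the range of the nonzero distances, and the number of subsets cut out by balls. For these two metrics, nonzero distances differ by a factor of at most $d$, and there are at most $(N+1)^d(n+1)$ such subsets. So these theorems extend as well.

For a cyclic join, suppose that we are given a fractional hypertree decomposition of width $f$. Materializing its bags with a worst-case optimal join algorithm~\cite{NPRR} gives an acyclic join with the same results and at most $N^f$ tuples per table. All our results then hold with $N^f$ in place of $N$, and with $m$ bounding both the number of tables and the number of bags.

\section{Conclusion}

We showed that, for every fixed tolerance in the distances, the results of an acyclic join can be counted and sampled according to their distances to any number of centers, in polynomial time and in any dimension. Several questions remain. It is open whether the histogram can be computed deterministically, and how the degree of the polynomial must grow with $1/\eps$. We also do not know whether the factor $4+\eps$ in Theorem~\ref{thm:cluster} can be lowered to $1+\eps$.

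\end{document}
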